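\documentclass[final,leqno]{siamltex}

\usepackage{amsmath,amssymb,booktabs}

\def\A{{\bf A}} \def\B{{\bf B}} \def\D{{\bf D}} \def\G{{\bf G}}
\def\I{{\bf I}} \def\L{{\bf L}} \def\M{{\bf M}} \def\Q{{\bf Q}}
\def\R{{\bf R}} \def\T{{\bf T}} \def\U{{\bf U}} \def\V{{\bf V}}
\def\X{{\bf X}} \def\Y{{\bf Y}} \def\Z{{\bf Z}}
\def\x{{\bf x}} \def\y{{\bf y}}
\def\FB{{\mathbb F}} \def\RB{{\mathbb R}} \def\CB{{\mathbb C}}
\def\OM{{\mathcal O}} \def\ZM{{\mathcal Z}}
\def\AG{{\mathfrak A}} \def\BG{{\mathfrak B}}
\def\UG{{\mathfrak U}} \def\SUG{{\mathfrak{SU}}} \def\SLG{{\mathfrak{SL}}}
\def\UUTG{{\mathfrak{UUT}}} \def\LUTG{{\mathfrak{LUT}}}
\def\low{\phi_{\rm low}}
\def\diag{\operatorname{diag}}

\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Matrix Decompositions from Group Orbit Optimization: A Two-Column Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

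\begin{document}
\maketitle

\begin{abstract}
In this paper we give a simpler proof of the theorem of Zhou, Zhang and Feng that classical matrix decompositions arise by minimizing an entrywise cost $\sum_{ij}f(|x_{ij}|)$ over a group orbit. For real or complex matrices, with $f(\sqrt t)$ strictly concave, one perturbation of two columns determines the shape of all minimizers. This covers the singular value decomposition (SVD), QR decomposition (when $f$ is also increasing), and equivalence of invertible matrices (when moreover $f(e^u)$ is convex). The proof does not assume that these decompositions exist, and it uses neither majorization nor a trace or determinant inequality. LU decomposition (when it exists), Cholesky decomposition (of positive definite matrices) and Schur decomposition (of complex square matrices) are obtained as in the original paper, by summing only below the diagonal with $f(x)>f(0)$ for $x>0$.
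\end{abstract}

\section{Introduction}
\label{sec:intro}

A data matrix usually depends on choices that carry no information, such as the coordinate frame in which the data were recorded. When these choices form a group, normalizing the data means selecting a distinguished member of an orbit. SVD is the familiar case: among the matrices that differ from a given one by orthonormal changes of basis, it selects a diagonal one.

Zhou, Zhang and Feng \cite{ZZF} proposed to make this selection by minimizing a cost. Given a matrix $\M$ and its orbit $\OM$ under a group of maps $\X\mapsto\A\X\B$, their \emph{Group Orbit Optimization} (GOO) problem is
\begin{equation}\label{eq:goo}
\inf_{\X\in\OM}\phi(\X).
\end{equation}
A minimizer $\X=\A\M\B$ \emph{induces} the decomposition $\M=\A^{-1}\X\B^{-1}$. Their main result \cite[Theorem~4.1]{ZZF} is that SVD, QR, matrix equivalence, LU, Cholesky and Schur decompositions are all induced in this way, by the groups and costs listed in Table~\ref{tab:goo} below.

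The substance of the theorem lies in the first three decompositions, where $\phi(\X)=\sum_{ij}f(|x_{ij}|)$ and $f(\sqrt t)$ is strictly concave. The known proof treats them one at a time. It starts from the finished decomposition, proves a matrix inequality that compares it with the rest of the orbit, and then examines the case of equality.

We start from a minimizer instead, and we first minimize the coarser cost
\[
\psi(\X)=\sum_j f(\|\x_j\|),
\]
which sees only the lengths of the columns. If two columns are not orthogonal, the group can move their squared lengths along a line, in both directions. A strictly concave function has no minimum inside a segment. Hence a minimizer of $\psi$ has orthogonal columns. Turning these columns onto the coordinate axes then solves the problem for $\phi$. This one argument replaces the three matrix inequalities and their equality cases, and it proves the existence of SVD along the way. What remains for each group is to check that $\psi$ attains its minimum and to read off the value.

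We prove the theorem for every cost allowed in the three diagonal problems of \cite{ZZF}, without continuity or smoothness assumptions. For SVD and QR the matrix may be rectangular and rank deficient. The triangular problems need three small repairs to the printed statement; these are listed in Remark~\ref{rem:printed}.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:prelim} records the facts we need about costs and groups. Section~\ref{sec:main} states and proves the theorem. Section~\ref{sec:tensor} draws a consequence for tensors, and Section~\ref{sec:examples} explains the hypotheses by examples. Section~\ref{sec:related} compares the proof with earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Notation}
\label{sec:notation}

\subsection{Matrix notation}
Throughout, $\FB$ is $\RB$ or $\CB$. A matrix $\X=[x_{ij}]\in\FB^{m\times n}$ has columns $\x_1,\dots,\x_n$ and conjugate transpose $\X^*$, and $\|\cdot\|$ is the Euclidean norm. We call $\X$ \emph{pseudo-diagonal} if each row and each column has at most one nonzero entry. Equivalently, $\X$ becomes diagonal after its rows and columns are permuted.

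\subsection{Group notation}
All groups are taken over $\FB$. We write $\UG(n)$ for the unitary group, which is the orthogonal group when $\FB=\RB$. We write $\SLG(n)$ for the matrices of determinant one, and put $\SUG(n)=\UG(n)\cap\SLG(n)$. The upper and lower triangular matrices with unit diagonal form $\UUTG(n)$ and $\LUTG(n)$. For groups $\AG$ and $\BG$ we put $\AG\M\BG=\{\A\M\B:\A\in\AG,\ \B\in\BG\}$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Cost functions}
Given $f:[0,\infty)\to\RB$, let $g(t)=f(\sqrt t)$ and
\[
\phi(\X)=\sum_{i,j}g(|x_{ij}|^2),\qquad
\psi(\X)=\sum_j g(\|\x_j\|^2),\qquad
\low(\X)=\sum_{i>j}f(|x_{ij}|).
\]
Subtracting a constant from $f$ affects neither the minimizers nor any of our hypotheses. In all proofs we therefore take $f(0)=0$. Note that $\psi(\Q\X)=\psi(\X)$ for unitary $\Q$.

The next lemma is the one step that our treatment of the shape of minimizers shares with \cite{ZZF}.

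\begin{lemma}[Column cost]\label{lem:column}
Let $g$ be strictly concave with $g(0)=0$. Then $\phi(\X)\ge\psi(\X)$, with equality iff each column of $\X$ has at most one nonzero entry. Moreover, $\psi$ is lower semicontinuous.
\end{lemma}

\begin{proof}
Let $t_i=|x_{ij}|^2$ come from a nonzero column, and let $\tau=\sum_i t_i$. Concavity gives $g(t_i)\ge(t_i/\tau)g(\tau)$, strictly unless $t_i\in\{0,\tau\}$. Summing over $i$ and then over the columns proves the first claim. A concave function is continuous on $(0,\infty)$, and $g(t)\ge tg(1)$ on $[0,1]$ gives lower semicontinuity at $0$.
\end{proof}

\subsection{Unit matrix groups}
In \cite{ZZF} a \emph{unit group} is a matrix group whose determinants have modulus one. The map $\X\mapsto\A\X\B$ has matrix $\B^\top\otimes\A$, with determinant $(\det\A)^n(\det\B)^m$. So every group in Table~\ref{tab:goo} acts as a unit group.

\section{Group Orbit Optimization}
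\label{sec:main}

\subsection{Decompositions Induced by GOO}

In Table~\ref{tab:goo}, the outer factors of each decomposition lie in the groups that define the orbit, $\T$ is upper triangular, and $\D$ is diagonal. For QR with $m<n$ we allow $\D$ to be pseudo-diagonal. The word ``increasing'' may be read in the weak sense.

\begin{table}[!ht]\centering\small
\caption{Orbits, costs and assumptions, for $\M\in\FB^{m\times n}$ and $g(t)=f(\sqrt t)$}
\label{tab:goo}
\begin{tabular}{p{2.7cm} p{3.1cm} p{0.7cm} p{4.7cm}}
\toprule
Decomposition & Orbit $\OM$ & Cost & Assumptions\\
\midrule
SVD: $\U\D\V^*$ & $\UG(m)\,\M\,\UG(n)$ & $\phi$ & $g$ strictly concave\\
\midrule
QR: $\Q\D\R$ & $\UG(m)\,\M\,\UUTG(n)$ & $\phi$ & $g$ strictly concave and increasing\\
\midrule
Equivalence: $\A\D\B$ & $\SLG(n)\,\M\,\SLG(n)$ & $\phi$ & $g$ strictly concave and increasing; $g(e^u)$ convex; $\M$ invertible\\
\midrule
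LU: $\L\T$ & $\LUTG(m)\,\M$ & $\low$ & $f(x)>f(0)$ for $x>0$; $\M$ has an LU decomposition\\
\midrule
Cholesky: $\L\D\L^*$ & $\LUTG(n)\,\M$ & $\low$ & $f(x)>f(0)$ for $x>0$; $\M$ Hermitian positive definite\\
\midrule
Schur: $\Q\T\Q^*$ & $\{\Q^*\M\Q:\Q\in\UG(n)\}$ & $\low$ & $f(x)>f(0)$ for $x>0$; $\FB=\CB$; $m=n$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[Decompositions as minimizers]\label{thm:main}
In each row of Table~\ref{tab:goo}, under the assumptions listed there, the cost attains its minimum on $\OM$.
\begin{enumerate}
\item[\emph{(i)}] For SVD and QR, the minimizers are exactly the pseudo-diagonal members of $\OM$.
\item[\emph{(ii)}] For equivalence, every minimizer is pseudo-diagonal. Every pseudo-diagonal member of $\OM$ whose nonzero entries all have modulus $\delta=|\det\M|^{1/n}$ is a minimizer. This includes $\lambda\I$ whenever $\lambda\in\FB$ and $\lambda^n=\det\M$. If $g(e^u)$ is strictly convex, there are no other minimizers.
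\item[\emph{(iii)}] For LU, Cholesky and Schur, the minimizers are exactly the upper triangular members of $\OM$.
\end{enumerate}
Every minimizer yields the decomposition in its row, after permutations and scalars of modulus one are absorbed into the outer factors. Conversely, every decomposition of that form comes from a minimizer, provided that for equivalence $\D$ is a multiple of $\I$.
\end{theorem}

Parts (i) and (ii) are proved in Section~\ref{subsec:diag}, and part (iii) in Section~\ref{subsec:triang}. The converse in the last sentence is immediate from (i)--(iii).

\begin{remark}\rm
The function $f(x)=x^p$ with $0<p<2$ meets every assumption on $f$ in the table, and for it $g(e^u)$ is strictly convex.
\end{remark}

\begin{remark}\label{rem:printed}\rm
The SVD row contains both the real and the complex row of \cite[Table~4.1]{ZZF}. The hypothesis $f(0)\ge0$ made there for the diagonal problems is not needed. The triangular rows differ from the printed ones in three ways.
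\begin{enumerate}
\item[(a)] We penalize the entries with $i>j$, as the numerical examples of \cite{ZZF} do. The printed table has $i<j$.
\item[(b)] We require $f(x)>f(0)$ for $x>0$. This follows from the printed conditions together with $f(0)=0$, which the proof in \cite{ZZF} uses.
\item[(c)] We assume in the LU row that an LU decomposition exists, as that proof also does.
\end{enumerate}
Example~\ref{ex:triang} shows that the statement fails without these repairs.
\end{remark}

\subsection{Diagonal Forms}
\label{subsec:diag}

Here $g$ is strictly concave and $\OM=\AG\M\BG$, where
\begin{equation}\label{eq:groups}
\AG\supseteq\SUG(m),\qquad\text{and}\qquad
\BG\supseteq\SUG(n)\ \text{ or }\ \BG\supseteq\UUTG(n).
\end{equation}
The first three rows of Table~\ref{tab:goo} all satisfy (\ref{eq:groups}).

\begin{lemma}[Two columns]\label{lem:two}
A minimizer of $\psi$ on $\OM$ has pairwise orthogonal columns.
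\end{lemma}

\begin{proof}
Suppose that a minimizer has a column $\x$ and a later column $\y$ with $\x^*\y\ne0$. Put $\omega=\x^*\y/|\x^*\y|$. For real $t$, replace the pair $(\x,\y)$ by
\[
(\x\cos t-\bar\omega\y\sin t,\ \ \y\cos t+\omega\x\sin t)
\qquad\text{or by}\qquad
(\x,\ \ \y+t\omega\x).
\]
These are right multiplications by members of $\SUG(n)$ and $\UUTG(n)$, respectively. Use one that $\BG$ allows. The two squared lengths become
\[
\|\x\|^2-\varepsilon s(t)\qquad\text{and}\qquad\|\y\|^2+s(t)
\]
for a smooth function $s$. Here $\varepsilon=1$ for the rotation, which preserves their sum, and $\varepsilon=0$ for the shear. In both cases $s(0)=0$ and $s'(0)=2\operatorname{Re}(\omega\y^*\x)=2|\x^*\y|>0$. So $s$ takes values $s_-<0<s_+$.

Up to a constant, the new value of $\psi$ is $h(s(t))$, where
\[
h(s)=g(\|\x\|^2-\varepsilon s)+g(\|\y\|^2+s).
\]
Since $h$ is strictly concave on $[s_-,s_+]$, we have $\min\{h(s_-),h(s_+)\}<h(0)$. This contradicts minimality.
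\end{proof}

\begin{lemma}[From columns to entries]\label{lem:transfer}
If $\psi$ attains its minimum on $\OM$, then $\phi$ attains the same minimum, and every minimizer of $\phi$ is pseudo-diagonal.
\end{lemma}

\begin{proof}
Let $\Y$ minimize $\psi$. Its columns are orthogonal by Lemma~\ref{lem:two}, so some unitary $\Q$ sends each of them onto a coordinate axis. After scaling one row of $\Q$ we may assume $\det\Q=1$. Then $\Q\Y\in\OM$ and $\phi(\Q\Y)=\psi(\Q\Y)=\psi(\Y)$. Since $\phi\ge\psi$, the two minima agree.

A minimizer of $\phi$ therefore minimizes $\psi$ and satisfies $\phi=\psi$. By Lemmas~\ref{lem:two} and~\ref{lem:column}, its columns are orthogonal and each has at most one nonzero entry. Two such columns cannot have their nonzero entries in the same row.
\end{proof}

For each of the three orbits, it remains to see that $\psi$ attains its minimum and to evaluate the cost on pseudo-diagonal members.

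\subsubsection{Singular Value Decomposition}
The orbit is compact and $\psi$ is lower semicontinuous, so Lemma~\ref{lem:transfer} applies. If $\X\in\OM$ is pseudo-diagonal, then $\X^*\X$ is diagonal and similar to $\M^*\M$. So the squared column lengths of $\X$ are the eigenvalues of $\M^*\M$. All pseudo-diagonal members thus have the same cost, and all of them are minimizers. Moving permutations and phases into the unitary factors turns any of them into an SVD.

\subsubsection{QR Decomposition}
Let $\rho_j$ be the distance from column $j$ to the span of the earlier columns. It is constant on $\OM$, and $\|\x_j\|\ge\rho_j$ for every $\X\in\OM$. Subtract from each column of $\M$ its projection onto that span. This is a right multiplication by a member of $\UUTG(n)$, and it gives equality for all $j$. As $g$ is increasing, $\psi$ attains the minimum $\sum_j f(\rho_j)$, and Lemma~\ref{lem:transfer} applies. A pseudo-diagonal member has $\|\x_j\|=\rho_j$ for all $j$, so it is a minimizer.

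A minimizer gives $\M=\Q\D\R$ with $\D$ pseudo-diagonal. Let $j_1<\dots<j_r$ index the nonzero columns of $\D$. A row permutation, absorbed into $\Q$, puts their nonzero entries in rows $1,\dots,r$. Then $\D\R$ is upper triangular, because $j_k\ge k$. If $m\ge n$ we may use rows $j_1,\dots,j_r$ instead, which makes $\D$ diagonal. This completes the proof of (i).

\subsubsection{Matrix Equivalence}
Here $\OM=\{\X:\det\X=\det\M\}$, a closed set. The function $g(e^u)$ is convex, increasing and nonconstant, so $g(t)\to\infty$ as $t\to\infty$. Also $g\ge0$. Thus $\{\X\in\OM:\psi(\X)\le\psi(\M)\}$ is compact, and Lemma~\ref{lem:transfer} applies.

The nonzero entries of a pseudo-diagonal $\X\in\OM$ have moduli $d_1,\dots,d_n$ with product $\delta^n$. Convexity of $g(e^u)$ gives
\[
\phi(\X)=\sum_j g(e^{2\log d_j})\ge n\,g(\delta^2).
\]
Equality holds if all $d_j=\delta$, and only then if the convexity is strict. The member $\diag(\delta^{1-n}\det\M,\delta,\dots,\delta)$ of $\OM$ attains the bound. This proves (ii). A signed row permutation of determinant one makes any minimizer diagonal.

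\subsection{Triangular Forms}
\label{subsec:triang}

As observed in \cite{ZZF}, we have $\low\ge0$, with equality exactly on upper triangular matrices. Part (iii) follows once each orbit is seen to contain such a matrix.

\emph{LU.} The matrix $\T=\L^{-1}\M$ is upper triangular exactly when $\M=\L\T$ is an LU decomposition, and one exists by assumption. Suppose that $\M$ has the three-factor form $\L\D\U$ used in \cite{ZZF}, with $\U\in\UUTG(n)$. For any minimizer $\G\M$, the matrix $\G\L\D=\G\M\U^{-1}$ is both lower and upper triangular. It therefore equals $\D$, and the minimizer is $\D\U$.

\emph{Cholesky.} The leading principal minors of $\M$ are positive, and adding multiples of earlier rows to later rows preserves them. So elimination meets no zero pivot, and $\G\M$ is upper triangular for some $\G\in\LUTG(n)$. For every such $\G$, the matrix $\D=\G\M\G^*$ is upper triangular and Hermitian positive definite. Hence it is a positive diagonal matrix, and $\M=\L\D\L^*$ with $\L=\G^{-1}$.

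\emph{Schur.} Extend a unit eigenvector of $\M$ to an orthonormal basis. In this basis the first column vanishes below the diagonal. Induction on the trailing block gives an upper triangular $\Q^*\M\Q$.

The proof of Theorem~\ref{thm:main} is complete.

\section{Consequence for Tensor Data}
\label{sec:tensor}

The criterion of \cite[Section~5]{ZZF} for optimal core tensors follows at once. For a tensor $\ZM$, let $\phi(\ZM)$ be the sum of $f(|z|)$ over its entries $z$. An \emph{unfolding} of $\ZM$ is the matrix obtained by using some modes to index rows and the other modes to index columns.

\begin{corollary}[Optimal cores]
Let $g$ be strictly concave. If some unfolding of $\ZM$ is pseudo-diagonal, then multiplying the modes of $\ZM$ by unitary matrices cannot decrease $\phi$. If also $g$ is increasing, $g(e^u)$ is convex, and some unfolding is $\lambda\I$ with $\lambda\ne0$, then the same holds for matrices of determinant one.
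\end{corollary}

\begin{proof}
The mode multiplications change an unfolding $\Z$ into $\A\Z\B^\top$, where $\A$ and $\B$ are Kronecker products of the multipliers. These products are unitary in the first case and have determinant one in the second. Apply Theorem~\ref{thm:main}(i) or (ii).
\end{proof}

\section{Examples}
\label{sec:examples}

\begin{example}[The repairs to the triangular rows]\label{ex:triang}\rm
For (a), take the positive definite matrix $\M=\left[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right]$. Every member of $\LUTG(2)\M$ has the same first row, so a cost on the entries with $i<j$ is constant on the orbit. In the Schur row that cost is harmless: reversing the order of the basis shows that it selects the lower triangular Schur forms.

For (b), the constant function $f=1$ satisfies the printed conditions and makes every member of the orbit a minimizer.

For (c), take $\M=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Its orbit consists of the matrices $\left[\begin{smallmatrix}0&1\\1&t\end{smallmatrix}\right]$, and none of them is upper triangular.
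\end{example}

\begin{example}[Strict convexity in matrix equivalence]\rm
Let $f(x)=x$ for $x\le1$ and $f(x)=1+\log x$ for $x\ge1$. Then $g$ is strictly concave and increasing, and $g(e^u)$ is convex. The matrices $2\I_2$ and $\diag(1,4)$ lie in one orbit and both have cost $2+\log4$, so both are minimizers. Thus the claim in \cite[Section~4.2.3]{ZZF} that the nonzero entries of a minimizer have equal moduli needs an extra hypothesis, such as the strict convexity in Theorem~\ref{thm:main}(ii).
\end{example}

\section{Related work}
\label{sec:related}

The closest work is \cite{ZZF}, which contains the only earlier proof of the whole theorem that we know. From it we keep the inequality of Lemma~\ref{lem:column}, the scalar convexity estimate in the equivalence case, and the observation that opens Section~\ref{subsec:triang}.

Special cases of the SVD inequality are older. For $f(x)=x^p$ it compares entries with singular values; see Ikramov \cite{Ikramov} for $1\le p<2$, and Mond and Pe\v{c}ari\'c \cite{MP} for the extension of the generalized Schur inequality to $0<p<2$. Spekkens and Sipe \cite{SS} treated the entropy cost.

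The shortest earlier route known to us has three stages for SVD. The decomposition is first constructed, usually by compactness, a perturbation and an induction \cite{GVL}; see \cite{Agron} for a recent account. Jensen's inequality is then applied with doubly stochastic weights, as in Schur's work \cite{Schur}, to bound $\psi$ from below. Finally equality is analyzed, which \cite{ZZF} does by repeating the argument for rows. QR and matrix equivalence need separate estimates, the latter through an LDL factorization or Hadamard's inequality.

If SVD is granted and only the SVD inequality is wanted, the Jensen step is very short, and we do not claim to improve on it. The saving is in the full theorem. Our proof performs the compactness and perturbation stage on the column cost itself. The induction, the doubly stochastic weights, the row argument and Hadamard's inequality then all disappear, and the same two lemmas serve all three orbits.

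The rotation in Lemma~\ref{lem:two} goes back to Jacobi \cite{Jacobi}, and its action on a pair of columns to Hestenes \cite{Hestenes}. Wilf \cite{Wilf} combined compactness with one Jacobi rotation to prove the spectral theorem, and our argument follows that pattern. In transform coding, rotating a correlated pair is a known way to show that an optimal orthogonal transform decorrelates \cite{GZV,Vaid}. Akkarakaran and Vaidyanathan \cite{AV} study general concave functions of variances by majorization. Ma, Wang and Wen \cite{MWW} unify existence proofs of decompositions in a different way, through a common recursion. Our contribution is to run the perturbation for rotations and shears together, and to pass from it to the entrywise problem by Lemma~\ref{lem:transfer}.

\section{Conclusion}
\label{sec:conclusion}

We have reproved the decomposition theorem of Zhou, Zhang and Feng, under the assumptions of Table~\ref{tab:goo}, by studying a minimizer directly. Strict concavity forces orthogonal columns in all three diagonal problems, for the same reason each time. The further assumptions of monotonicity and convexity serve only to make the minimum exist and to determine its value.

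\begin{thebibliography}{99}

\bibitem{Agron} {\sc P. Agron}, {\em Singular value decomposition: A geometric rediscovery, where proofs become algorithms}, arXiv:2610.08565, 2026.

\bibitem{AV} {\sc S. Akkarakaran and P.~P. Vaidyanathan}, {\em Filterbank optimization with convex objectives and the optimality of principal component forms}, IEEE Trans. Signal Process., 49 (2001), pp.~100--114.

\bibitem{GVL} {\sc G.~H. Golub and C.~F. Van Loan}, {\em Matrix Computations}, 3rd ed., Johns Hopkins University Press, Baltimore, 1996.

\bibitem{GZV} {\sc V.~K. Goyal, J. Zhuang, and M. Vetterli}, {\em Transform coding with backward adaptive updates}, IEEE Trans. Inform. Theory, 46 (2000), pp.~1623--1633.

\bibitem{Hestenes} {\sc M.~R. Hestenes}, {\em Inversion of matrices by biorthogonalization and related results}, J. Soc. Indust. Appl. Math., 6 (1958), pp.~51--90.

\bibitem{Ikramov} {\sc Kh.~D. Ikramov}, {\em A simple proof of the generalized Schur inequality}, Linear Algebra Appl., 199 (1994), pp.~143--149.

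\bibitem{Jacobi} {\sc C.~G.~J. Jacobi}, {\em \"Uber ein leichtes Verfahren, die in der Theorie der S\"acularst\"orungen vorkommenden Gleichungen numerisch aufzul\"osen}, J. Reine Angew. Math., 30 (1846), pp.~51--94.

\bibitem{MWW} {\sc W. Ma, Z. Wang, and Z. Wen}, {\em A unified framework for formalizing matrix decomposition proofs}, arXiv:2607.05874, 2026.

\bibitem{MP} {\sc B. Mond and J.~E. Pe\v{c}ari\'c}, {\em An extension of the generalised Schur inequality}, Bull. Austral. Math. Soc., 52 (1995), pp.~341--344.

\bibitem{Schur} {\sc I. Schur}, {\em \"Uber eine Klasse von Mittelbildungen mit Anwendungen auf die Determinantentheorie}, Sitzungsber. Berl. Math. Ges., 22 (1923), pp.~9--20.

\bibitem{SS} {\sc R.~W. Spekkens and J.~E. Sipe}, {\em Non-orthogonal preferred projectors for modal interpretations of quantum mechanics}, arXiv:quant-ph/0003092, 2000.

\bibitem{Vaid} {\sc P.~P. Vaidyanathan}, {\em Theory of optimal orthonormal subband coders}, IEEE Trans. Signal Process., 46 (1998), pp.~1528--1543.

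\bibitem{Wilf} {\sc H.~S. Wilf}, {\em An algorithm-inspired proof of the spectral theorem in $E^n$}, Amer. Math. Monthly, 88 (1981), pp.~49--50.

\bibitem{ZZF} {\sc S. Zhou, Z. Zhang, and X. Feng}, {\em Group orbit optimization: A unified approach to data normalization}, arXiv:1410.0868, 2014.

\end{thebibliography}

\end{document}
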